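\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ran}{ran}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cS}{\mathcal S}
\newcommand{\cN}{\mathcal N}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\ii}{\mathrm i}

\begin{document}

\title{Nearly optimal principal component filters of finite length for periodically correlated functional time series}
\author{Claude}
\date{Autonomous unpublished manuscript}
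\maketitle

\begin{abstract}
Dynamic principal components of a periodically correlated functional time series are known to be optimal among filters that have the period of the series. Their filters are in general infinitely long. For all $p$ and $L$, we construct an orthonormal filter of length $L$, in general of longer period, that produces $p$ scores per curve. We compare its mean squared error with the optimum over all schemes with $p$ scores per curve and a summable linear reconstruction, periodic or not. The excess is at most an absolute constant times a weighted norm of the lagged covariance operators $C_{t+h,t}$. It tends to zero if $\sum_h\|C_{t+h,t}\|_\cS^2<\infty$ for each $t$, and is $O(L^{-2})$ if $\sum_h h^4\|C_{t+h,t}\|_\cS^2<\infty$ for each $t$. No eigenvalue gap is needed. Moving average examples show that linear schemes of the same range cannot improve this bound, apart from the constant. The proof rests on a local version of the Karhunen--Lo\`eve theorem, valid for every finite sequence of random curves with finite second moments.
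\end{abstract}

\section{Introduction}\label{s:i}

Many sequences of curves, such as daily pollution or traffic profiles, have covariances that repeat with the calendar. They are modeled as periodically correlated (PC) functional time series, and their analysis usually starts by replacing each curve with a few scores. For stationary vector series, the best time invariant way to do this is the dynamic principal component analysis (PCA) of Brillinger (1975, Chapter 9). Panaretos and Tavakoli (2013) and H\"ormann et al.\ (2015) carried it over to curves. Kidzi\'nski et al.\ (2016) treated PC series with period $T$. Their optimality theorem identifies the best $T$-periodic filters with $p$ scores per curve. These filters are in general infinitely long, and nothing is asserted about filters that are not $T$-periodic.

Later work has refined the stationary theory. Van Delft and Eichler (2018) and Durand and Roueff (2019) weakened or removed the assumptions on the spectral measure. They let the rank depend on the frequency, and their filters have unrestricted length. Guo et al.\ (2024) choose the phases of the eigenfunctions so as to concentrate the filters. Li et al.\ (2025) obtain rates for estimated and truncated filters under an eigenvalue gap and smoothness of the eigenfunctions. Related questions arise for principal component filter banks, see Tsatsanis and Giannakis (1995), and Unser (1998) points out that a length constraint makes the optimization much harder. Smooth overlapping bases of finite length go back to Malvar (1990) and Coifman and Meyer (1991), and Mallat et al.\ (1998) use them to almost diagonalize locally stationary covariances. These bases consist of windowed cosines, so they are suited to scalar series with a local spectrum. Hou and Zhang (2017) construct localized bases that are optimal up to a constant factor for covariances that are inverses of elliptic operators.

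This paper strengthens the optimality theorem of Kidzi\'nski et al.\ (2016). The competitors may now have arbitrary scores and a summable linear reconstruction that varies arbitrarily in time. The optimum over this class is given by a water-filling formula of a classical type, and it is smaller than their optimum unless two eigenvalue curves are separated. Our main result is that an orthonormal filter of length $L$ reaches this optimum up to an explicit remainder. The remainder is $O(L^{-2})$ when the covariances decay fast enough, while PCA of disjoint blocks of $L$ curves can leave a remainder of order $L^{-1}$. The constant is absolute, no condition is placed on eigenvalues or eigenfunctions, and the bound is sharp in the worst case. A version holds without any periodicity or stationarity. We know of no earlier bound of this order for general covariances.

Two ideas in the proof are borrowed. The double commutator estimate is a form of the IMS localization formula, see Cycon et al.\ (1987). Replacing an almost unitary matrix by its unitary polar factor, and then cutting along the spectrum of that factor, is inspired by the proofs of Lin's theorem in Friis and R{\o}rdam (1996) and Kachkovskiy and Safarov (2016). We do not use their theorems.

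Section~\ref{s:n} fixes the notation and recalls the earlier theorem. The results are stated in Section~\ref{s:r}. Section~\ref{s:ni} describes the filters in terms of finite matrices, and Section~\ref{s:a} gives the examples that show sharpness. Section~\ref{s:p} contains the proofs.

\section{Notation and preliminaries}\label{s:n}

Let $\cH$ be the real or the complex space $L^2([0,1])$. Scores are scalars from the same field, so all our filters are real when the data are. The operator, Hilbert--Schmidt and nuclear norms are $\|\cdot\|_\cL$, $\|\cdot\|_\cS$ and $\|\cdot\|_\cN$. The identity operator is written $1$, projections are orthogonal, and $(f\otimes g)h=\langle h,g\rangle f$. We use Ky Fan's principle: if $A$ is a self-adjoint matrix, $0\le G\le1$, and $\tr G=k$ is an integer, then $\tr AG$ is at most the sum of the $k$ largest eigenvalues of $A$. The letters $K$ and $c_0$ denote positive absolute constants, and $a\lesssim b$ means $a\le Kb$.

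The curves $X_t$ have mean zero and $E\|X_t\|^2<\infty$. Put $C_{s,t}=E[X_s\otimes X_t]$. The series is $T$-PC if $C_{s+T,t+T}=C_{s,t}$ for all $s,t$. Let $C^{(n)}=(C_{s,t})_{s,t\le n}$, and let $D_n(k)$ be the sum of its eigenvalues after the $k$ largest. By the Karhunen--Lo\`eve theorem, $D_n(k)$ is the least mean squared distance from $(X_1,\dots,X_n)$ to a deterministic $k$-dimensional subspace of $\cH^n$.

\begin{definition}\label{d:scheme}
A \emph{$p$-score scheme} consists of random variables $Y_{t,m}$, $t\in\bZ$, $1\le m\le p$, with bounded second moments, and deterministic curves $\Upsilon^t_{l,m}$ with $\sum_l\sup_{t,m}\|\Upsilon^t_{l,m}\|<\infty$. Its reconstruction and its error are
\[
\widetilde X_t=\sum_{m=1}^p\sum_{l\in\bZ}Y_{t+l,m}\Upsilon^{t+l}_{l,m},\qquad
\cE=\liminf_{n\to\infty}\frac1n\sum_{t=1}^nE\|X_t-\widetilde X_t\|^2 .
\]
The scheme has \emph{range $L$} if only finitely many lags $l$ occur, and each $\widetilde X_t$ is a bounded linear function of the $X_s$ with $|s-t|<L$.
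\end{definition}

The scores need not be linear in the data. Our own schemes are much more special.

\begin{definition}
Curves $\Phi^t_{l,m}$, which vanish for all but finitely many $l$, form an \emph{orthonormal filter of length $L$} if the sequences $\phi_{t,m}=(\Phi^t_{t-s,m})_{s\in\bZ}$ are orthonormal in $\ell^2(\bZ,\cH)$ and each vanishes outside $L$ consecutive times. The associated scheme has
\[
Y_{t,m}=\sum_l\langle X_{t-l},\Phi^t_{l,m}\rangle,\qquad \Upsilon^t_{l,m}=\Phi^t_{l,m}.
\]
It has range $L$. The filter is $N$-periodic if $\Phi^{t+N}_{l,m}=\Phi^t_{l,m}$.
\end{definition}

For a $T$-PC series, Kidzi\'nski et al.\ (2016) assume
\begin{equation}\label{e:sum}
\sum_{t=1}^T\sum_{h\in\bZ}\|C_{t+h,t}\|_\cS<\infty .
\end{equation}
Put $\mathbf C_h=(C_{Th+j,j'})_{0\le j,j'<T}$. The spectral density operator $\mathcal F_\theta=(2\pi)^{-1}\sum_h\mathbf C_he^{-\ii h\theta}$ then has eigenvalues $\lambda_{\theta,1}\ge\lambda_{\theta,2}\ge\dots\ge0$, which are continuous in $\theta$. Their optimality theorem states that the optimal error for $T$-periodic linear filters with $p$ scores per curve is\footnote{The display in the 2016 preprint sums over $m>p$. Its proof retains $Tp$ eigenvalues per period, as we do here.}
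\begin{equation}\label{e:old}
\cD_T(p)=\frac1T\sum_{m>Tp}\int_{-\pi}^\pi\lambda_{\theta,m}\,d\theta .
\end{equation}

\section{Principal component analysis with filters of finite length}\label{s:r}

We begin with the idea. The Karhunen--Lo\`eve vectors of a long stretch of curves are optimal, but each may involve the whole stretch. Cutting the stretch into blocks of length $L$ can lose a fixed amount of variance at every cut, hence $L^{-1}$ per curve. Smooth overlapping windows lose only $L^{-2}$, but windowing destroys orthogonality and increases the number of scores. The task is to keep the smaller loss with exactly the prescribed number of orthonormal vectors. \emph{The proofs of the results of this section are in Section~\ref{s:p}.}

The loss at lag $h$ is measured by the weight
\[
w_L(h)=\min(1,h^2/L^2).
\]

\begin{theorem}[Local Karhunen--Lo\`eve theorem]\label{t:local}
Let $\mathbf X=(X_1,\dots,X_n)$ be any mean zero random curves with finite second moments, and let $k,L\ge1$ be integers. There are orthonormal $v_1,\dots,v_k\in\cH^n$, each vanishing outside $L$ consecutive times, such that
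\begin{multline*}
E\Big\|\mathbf X-\sum_{j=1}^k\langle\mathbf X,v_j\rangle v_j\Big\|^2\le D_n(k)\\
+K\min\Big\{\sum_{s,t}w_L(s-t)\|C_{s,t}\|_\cN,\
\Big(k\sum_{s,t}w_L(s-t)^2\|C_{s,t}\|_\cS^2\Big)^{1/2}\Big\}.
\end{multline*}
\end{theorem}

For a $T$-PC series, the corresponding remainder per curve is $\eta_L=\min(\eta_L^\cN,\eta_L^\cS)$, where
\[
\eta_L^\cN=\frac1T\sum_{t=1}^T\sum_{h}w_L(h)\|C_{t+h,t}\|_\cN,\qquad
\eta_L^\cS=\Big(\frac pT\sum_{t=1}^T\sum_hw_L(h)^2\|C_{t+h,t}\|_\cS^2\Big)^{1/2}.
\]
The next theorem is our main result.

\begin{theorem}[Optimality]\label{t:main}
Let $X$ be a mean zero $T$-PC series with finite second moments, and let $p\ge1$.
\begin{itemize}
\item[(a)] The limit $\cD(p)=\lim_nD_n(pn)/n$ exists, and every $p$-score scheme has $\cE\ge\cD(p)$.
\item[(b)] Let $L\ge1$, and let $N$ be the least multiple of $T$ with $N\ge2L$. There is an $N$-periodic orthonormal filter of length $L$, with $p$ scores per curve and lags $|l|<N+L$, whose error satisfies
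\[
\cE\le\cD(p)+K\eta_L .
\]
\end{itemize}
\end{theorem}

By dominated convergence, $\eta_L\to0$ if $\sum_h\|C_{t+h,t}\|_\cS^2<\infty$ for each $t$. This is weaker than \eqref{e:sum} and allows long memory. Moreover, for $0<a\le2$,
\[
\eta_L\le L^{-a}\Big(\frac pT\sum_{t=1}^T\sum_h|h|^{2a}\|C_{t+h,t}\|_\cS^2\Big)^{1/2}.
\]

We now compare $\cD(p)$ with \eqref{e:old}. The formula below is a Szeg\H{o} type limit, cf.\ Grenander and Szeg\H{o} (1958), and Kipnis et al.\ (2018) for water-filling in the rate distortion theory of PC processes. We claim no novelty for it.

\begin{proposition}\label{p:spec}
If $X$ is $T$-PC and \eqref{e:sum} holds, then
\[
\cD_T(p)-\cD(p)=\min_{\mu\ge0}\frac1T\int_{-\pi}^\pi\Big[\sum_{m\le Tp}(\mu-\lambda_{\theta,m})_++\sum_{m>Tp}(\lambda_{\theta,m}-\mu)_+\Big]d\theta .
\]
In particular, $\cD(p)=\cD_T(p)$ if and only if $\max_\theta\lambda_{\theta,Tp+1}\le\min_\theta\lambda_{\theta,Tp}$.
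\end{proposition}

Thus, under \eqref{e:sum}, there are two possibilities. If the two eigenvalue curves are separated in this sense, the earlier optimum is also optimal over all $p$-score schemes. Otherwise, for all large $L$, the filter of Theorem~\ref{t:main} is strictly better than every $T$-periodic filter of any length.

The covariances are usually estimated. The absence of gap conditions carries over to this setting.

\begin{corollary}\label{c:est}
In the setting of Theorem~\ref{t:main}(b), let $\widehat C_{s,t}$, $|s-t|<L$, be finite rank operators with $\widehat C_{t,s}=\widehat C_{s,t}^*$ and $\widehat C_{s+T,t+T}=\widehat C_{s,t}$. Put
\[
\varepsilon_L^2=\frac1T\sum_{t=1}^T\sum_{|h|<L}\|\widehat C_{t+h,t}-C_{t+h,t}\|_\cS^2 .
\]
An $N$-periodic orthonormal filter of length $L$ with $p$ scores per curve can be computed from the $\widehat C_{s,t}$ alone so that $\cE\le\cD(p)+K(\eta_L^\cS+\sqrt p\,\varepsilon_L)$.
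\end{corollary}

Here the filter is held fixed when $\cE$ is evaluated. For illustration, suppose that $\sum_hh^4\|C_{t+h,t}\|_\cS^2<\infty$ for each $t$, and that estimators based on $n$ curves satisfy $E\|\widehat C_{s,t}-C_{s,t}\|_\cS^2=O(1/n)$ uniformly. Then $L\asymp n^{1/5}$ gives an expected excess error $O(n^{-2/5})$. We do not claim that this rate is minimax.

\begin{remark}
The filters depend on $p$, and their period is in general longer than $T$. Their scores need not be uncorrelated. We have not tried to optimize $K$.
\end{remark}

\section{Numerical implementation}\label{s:ni}

All of the filters come from one problem about finite matrices. Let $N\ge2L$, let $d(s,t)$ be the distance on the cycle $\bZ_N$, and let $\cK=\bigoplus_{t\in\bZ_N}\cK_t$. Each $\cK_t$ is finite dimensional, possibly zero. Call a projection on $\cK$ \emph{$L$-local} if its range has an orthonormal basis of vectors each supported in an arc of $L$ points.

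\begin{proposition}\label{p:key}
Let $A=(A_{s,t})$ be self-adjoint on $\cK$, with eigenvalues $a_1\ge a_2\ge\cdots$. Let $1\le k\le\dim\cK$ and
\[
\delta=\min\Big\{\sum_{s,t}w_L(d(s,t))\|A_{s,t}\|_\cN,\ \Big(k\sum_{s,t}w_L(d(s,t))^2\|A_{s,t}\|_\cS^2\Big)^{1/2}\Big\}.
\]
There is an $L$-local projection $\Pi$ of rank $k$ with $\tr A\Pi\ge a_1+\dots+a_k-K\delta$. It can be taken real if $A$ is real.
\end{proposition}

We describe the construction now and analyze it in Section~\ref{s:p}. Real spaces are first complexified.

Let $q$ be the least even integer with $q\ge3N/L$, so that $6\le q\le4N/L$. Place time $t$ at the point $x_t=qt/N$ of the circle $\mathbb R/q\bZ$. A function $f$ on this circle acts on $\cK_t$ as multiplication by $f(x_t)$. For $j\in\bZ_q$, let $I_j$ be the indicator of the \emph{window} $[j,j+1)$. Three consecutive windows contain at most $L$ times. Put
\[
\psi(x)=\pi\sin^2(\pi x/2),\qquad c=(\sin\psi)^{1/2},\qquad c_j=cI_j .
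\]
The function $c$ is Lipschitz and vanishes at the integers. Fix a smooth function $\alpha$ from the unit circle to $[0,1]$ with $\alpha(\bar\zeta)=\alpha(\zeta)$, with $\alpha=1$ near $\zeta=1$, and with $\alpha=0$ for $\operatorname{Re}\zeta\le0$. Then
\[
\beta(\zeta)=\operatorname{sign}(\operatorname{Im}\zeta)\,\big(1-\alpha(\zeta)^2-\alpha(-\zeta)^2\big)
\]
is smooth as well. The input is a sequence $\mathbf S=(S_j)_{j\in\bZ_q}$ of self-adjoint unitary matrices on $\cK$.

\medskip\noindent\textsc{Step 1.} Form
\[
Z=\cos\psi+\ii\sum_jc_jS_jc_j .
\]
This matrix is block diagonal with respect to the windows, and its $j$th block depends only on $S_j$. In each block choose a unitary polar factor, fixing the choice once for each pair $(j,S_j)$. This gives a unitary $U$ that commutes with every $I_j$ and satisfies $Z=(ZZ^*)^{1/2}U$.

\medskip\noindent\textsc{Step 2.} Let $Q_j$ be the spectral projection of $U$ for $\{\operatorname{Re}\zeta\ge0\}$ if $j$ is even, and for $\{\operatorname{Re}\zeta<0\}$ if $j$ is odd. Put
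\[
E_j=(I_{j-1}+I_j)Q_j,\qquad B_j=(I_{j-1}+I_j)\,\alpha((-1)^jU).
\]
The $E_j$ are mutually orthogonal projections with sum $1$, and $B_j=E_jB_jE_j$.

\medskip\noindent\textsc{Step 3.} Put
\[
B=\beta(U)+\sum_jB_jS_jB_j ,
\]
and let $\Pi(\mathbf S)$ be the spectral projection of $B$ for $(0,\infty)$.

\medskip
The matrix $B$ commutes with every $E_j$. Hence the range of $\Pi(\mathbf S)$ has an orthonormal basis of vectors each supported in two consecutive windows. If the $S_j$ are real, each block of $Z$ is complex symmetric. It then has a Takagi factorization $V\Sigma V^\top$ with $V$ unitary and $\Sigma\ge0$ diagonal (Horn and Johnson, 2013, Section 4.4), and we take the polar factor $VV^\top$. Real functions of a symmetric unitary matrix are both symmetric and self-adjoint, hence real. So $\Pi(\mathbf S)$ is real.

The projection in Proposition~\ref{p:key} is obtained by taking for the $S_j$ reflections in leading eigenspaces of $A$ and then correcting the rank. For Theorem~\ref{t:main}, one wraps the covariances at lags $|h|<L$ around the cycle to form $A$, takes $k=pN$, and repeats the resulting basis periodically.

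\section{A moving average example}\label{s:a}

Fix integers $p,h\ge1$, and let $e_1,\dots,e_{2p}$ be orthonormal curves. Let
\begin{equation}\label{e:ma}
X_t=\sum_{r=1}^{2p}\xi_{t,r}e_r ,
\end{equation}
where the $2p$ series $(\xi_{t,r})_t$ are independent stationary Gaussian moving averages. They have variance $1$, covariance $1/4$ at lags $\pm h$, and covariance $0$ at all other lags. Their spectral density is $(1+\frac12\cos h\theta)/2\pi$. Direct calculation and Proposition~\ref{p:spec} give
\[
\eta_L=\tfrac12\,p\,w_L(h),\qquad \cD(p)=p(1-1/\pi),\qquad \cD_T(p)=p\ \text{ if $T$ divides $h$}.
\]
So the optimal error is about $32\%$ below \eqref{e:old}. Applying a $T$-periodic sequence of unitary operators to the $X_t$ changes none of these numbers, and yields nonstationary PC examples.

\begin{theorem}[Sharpness]\label{t:lower}
For all $p,h,L\ge1$, every $p$-score scheme of range $L$ for the series \eqref{e:ma} has
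\[
\cE\ge\cD(p)+c_0\,p\,w_L(h).
\]
\end{theorem}

The weight $w_L(h)$ is therefore of the right order at every lag and every length. This remains so if orthogonality and periodicity of the filter are given up.

For comparison, take $h=1$ and $L$ even, and apply PCA to disjoint blocks of $L$ curves. The eigenvalues of a block are $1+\frac12\cos(\pi j/(L+1))$, $1\le j\le L$, each with multiplicity $2p$. Summing them gives
\[
D_L(pL)/L=\cD(p)+p\big(\tfrac12-\tfrac1\pi\big)L^{-1}+O(pL^{-2}),
\]
whereas the filter of Theorem~\ref{t:main} has excess error $O(pL^{-2})$.

\section{Proofs}\label{s:p}

We first prove Proposition~\ref{p:key}, using the notation of Section~\ref{s:ni}. Choose orthonormal eigenvectors of $A$, and let $P_l$ be the projection on the first $l$ of them. Fix $l$ with $1\le l\le\min(9k,\dim\cK)$, and put
\[
H=A-a_l,\quad W=|H|^{1/2},\quad P=P_l,\quad S=2P_l-1,\quad S^-=2P_{l-1}-1 .
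\]
Let $H_\pm$ be the positive and negative parts of $H$, so that $HP=|H|P=H_+$. The \emph{cost} of a matrix $0\le G\le1$ is
\[
\gamma(G)=\tr H_+-\tr HG=\tr H_+(1-G)+\tr H_-G\ge0 .
\]
For a projection $\Pi$, expanding $(\Pi-P)^2$ gives
\begin{equation}\label{e:cost}
\gamma(\Pi)=\|W(\Pi-P)\|_\cS^2 .
\end{equation}
We measure errors by the seminorm
\[
\nu(Y)=\|WY\|_\cS+\sqrt\delta\,\big(\|Y\|_\cL+k^{-1/2}\|Y\|_\cS\big),
\]
and write $Y\equiv Y'$ if $\nu(Y-Y')\lesssim\sqrt\delta$. Clearly,
\begin{equation}\label{e:rules}
\nu(YY')\le\nu(Y)\|Y'\|_\cL,\qquad \nu(SY)=\nu(Y),\qquad S^-\equiv S .
\end{equation}
The last relation holds because $W$ annihilates the $l$th eigenvector. For a function $f$ on $\mathbb R/q\bZ$, let $|f|_1$ be the sum of its supremum norm and its Lipschitz constant.

\begin{lemma}\label{l:mult}
For every Lipschitz $f$ and every matrix $Y$,
\[
\nu(Sf-fS)\lesssim|f|_1\sqrt\delta,\qquad \nu(fY)\lesssim|f|_1\,\nu(Y).
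\]
\end{lemma}

\begin{proof}
We may assume that $f$ is real and $|f|_1\le1$. Then $f=u+\bar u$, where $u=f/2+\ii(1-f^2/4)^{1/2}$ has modulus one and $|u|_1\lesssim1$. It suffices to treat such $u$.

The matrix $\Delta=u^*Hu+uHu^*-2H$ has blocks $-|u(x_s)-u(x_t)|^2A_{s,t}$, and $|u(x_s)-u(x_t)|^2\lesssim w_L(d(s,t))$. Suppose that $0\le G\le1$ and $\tr G\le10k$. Then
\[
|\tr\Delta G|\le\min\big(\|\Delta\|_\cN,\sqrt{10k}\,\|\Delta\|_\cS\big)\lesssim\delta .
\]
Write $G'=uGu^*$. Since $\gamma(G')+\gamma(u^*Gu)=2\gamma(G)-\tr\Delta G$ and costs are nonnegative,
\begin{equation}\label{e:ims}
\gamma(G')\le2\gamma(G)+K\delta .
\end{equation}
For $G=P$, this and \eqref{e:cost} give $\|W(uP-Pu)\|_\cS\lesssim\sqrt\delta$. Also $\|uP-Pu\|_\cL\le2$ and $\|uP-Pu\|_\cS\le6\sqrt k$. This proves the first bound.

For the second, normalize $Y$ so that $\|Y\|_\cL+k^{-1/2}\|Y\|_\cS=1$. Put $Y_1=PY$, $Y_2=(1-P)Y$ and $F_r=Y_rY_r^*$. The matrices $G_1=P-F_1$ and $G_2=P+F_2$ lie between $0$ and $1$ and have trace at most $10k$. Their costs are $\gamma(G_r)=\|WY_r\|_\cS^2\le\|WY\|_\cS^2$. We have
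\[
F_1\le1-G_1,\quad F_1\le P,\qquad F_2\le1-P,\quad F_2\le G_2 .
\]
Conjugate these inequalities by $u$. In each pair, take the trace of the first against $H_+$ and of the second against $H_-$. By \eqref{e:ims}, this gives
\[
\|WuY_r\|_\cS^2=\tr|H|F_r'\le\gamma(G_r')+\gamma(P')\lesssim\|WY\|_\cS^2+\delta .
\]
Multiplication by $u$ does not change the other two norms in $\nu$.
\end{proof}

Thus the relation $\equiv$ is preserved by right multiplication by any matrix of norm $\lesssim1$. It is also preserved by left multiplication by $S$, or by a function $f$ with $|f|_1\lesssim1$. For such functions, $fS\equiv Sf$.

\begin{lemma}\label{l:round}
If every $S_j$ is $S$ or $S^-$, then $\Pi(\mathbf S)\equiv P$. In particular, $\gamma(\Pi(\mathbf S))\lesssim\delta$.
\end{lemma}

\begin{proof}
We start with an averaging device. Let $M_j$ be matrices, and let $f_j$ be real functions with $f_jf_{j'}=0$ for $j\ne j'$. For $\epsilon\in\{0,\pm1\}^q$, write $M_\epsilon=\sum\epsilon_jM_j$ and $f_\epsilon=\sum\epsilon_jf_j$. Suppose that, uniformly in $\epsilon$, we have $\|M_\epsilon\|_\cL\lesssim1$, $|f_\epsilon|_1\lesssim1$ and $M_\epsilon\equiv f_\epsilon$. We claim that
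\begin{equation}\label{e:avg}
\sum_jM_jS_jM_j\equiv S\sum_jf_j^2 .
\end{equation}
Let $S'$ be $S$ or $S^-$, and let $J=\{j:S_j=S'\}$. Take independent random signs $\epsilon_j$ on $J$, and $\epsilon_j=0$ off $J$. Then $\sum_{j\in J}M_jS'M_j$ is the mean of $M_\epsilon S'M_\epsilon$, and
\[
M_\epsilon S'M_\epsilon\equiv f_\epsilon S'M_\epsilon\equiv f_\epsilon SM_\epsilon\equiv f_\epsilon Sf_\epsilon\equiv Sf_\epsilon^2=S\sum_{j\in J}f_j^2 .
\]
Averaging over the signs and adding the two cases proves \eqref{e:avg}.

\emph{The unitary $U$.} For $r\in\bZ$, put $V_r=\cos r\psi+\ii S\sin r\psi$. By Lemma~\ref{l:mult}, $\nu(V_rY)\lesssim(1+|r|)\nu(Y)$. We have the identity
\[
V_rV_{\pm1}-V_{r\pm1}=\pm\big(\ii[\cos r\psi,S]-S[\sin r\psi,S]\big)\sin\psi ,
\]
where brackets denote commutators. So the same lemma gives
\[
\nu(V_rV_{\pm1}-V_{r\pm1})\lesssim(1+|r|)\sqrt\delta .
\]
Applying \eqref{e:avg} with $M_j=f_j=c_j$ gives $Z\equiv V_1$ and $Z^*\equiv V_{-1}$. Since $\|Z\|_\cL\le2$, it follows that $ZZ^*\equiv V_1Z^*\equiv V_1V_{-1}\equiv1$. Therefore
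\[
U-Z=(1-ZZ^*)\big(1+(ZZ^*)^{1/2}\big)^{-1}U\equiv0 .
\]
This step does not require $Z$ to be invertible, because the last two factors are contractions that multiply on the right. Hence $U\equiv V_1$.

\emph{Functions of $U$.} It follows that $\nu(V_rU-V_{r+1})\lesssim(1+|r|)\sqrt\delta$ for all $r\in\bZ$. Sum the identities
\[
V_rU^{-r}-V_{r+1}U^{-r-1}=(V_rU-V_{r+1})U^{-r-1},
\]
starting from $V_0=1$, and use \eqref{e:rules}. This yields $\nu(U^r-V_r)\lesssim r^2\sqrt\delta$ for all $r\in\bZ$. The functions $\alpha$ and $\beta$ are smooth, and are respectively even and odd under $\zeta\mapsto\bar\zeta$. Summing their Fourier series, we get
\begin{equation}\label{e:fc}
\alpha(\pm U)\equiv\alpha(\pm e^{\ii\psi}),\qquad \beta(U)\equiv S\beta(e^{\ii\psi}).
\end{equation}

\emph{The matrix $B$.} Let $b_j=(I_{j-1}+I_j)\,\alpha((-1)^je^{\ii\psi})$. This is a smooth function that vanishes outside $(j-\frac12,j+\frac12)$, so $|b_\epsilon|_1\lesssim1$. For $r=0,1$, let $R_r$ be the sum of $\epsilon_j(I_{j-1}+I_j)$ over the $j$ with the parity of $r$. The $R_r$ are contractions that commute with $U$. By \eqref{e:fc},
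\[
B_\epsilon=\alpha(U)R_0+\alpha(-U)R_1\equiv\alpha(e^{\ii\psi})R_0+\alpha(-e^{\ii\psi})R_1=b_\epsilon .
\]
So \eqref{e:avg} applies with $M_j=B_j$ and $f_j=b_j$. Since $0\le\psi\le\pi$, we have $\beta(e^{\ii\psi})=1-\sum_jb_j^2$. Consequently,
\[
B\equiv S\Big(1-\sum_jb_j^2\Big)+S\sum_jb_j^2=S .
\]

\emph{The projection.} Since $\|B\|_\cL\le2$, we have $1-B^2=(S-B)B+S(S-B)\equiv0$. Let $g(y)=1/(1+y)$ for $y>0$, and $g(y)=-1/(1-y)$ for $y\le0$. Then $|g|\le1$ and
\[
2\Pi(\mathbf S)-1-B=(1-B^2)g(B)\equiv0 .
\]
Thus $\Pi(\mathbf S)\equiv P$. The bound on the cost follows from \eqref{e:cost}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:key}]
It suffices to find, for some admissible $l$, an $L$-local projection $\Pi$ of rank $k$ with $\gamma(\Pi)\lesssim\delta$. Indeed,
\[
\tr A\Pi=ka_l+\tr H_+-\gamma(\Pi)\ge a_1+\dots+a_k-\gamma(\Pi).
\]
Let $\Pi_l$ be the output when all $S_j$ equal $2P_l-1$, and let $r_l$ be its rank. If all $S_j$ equal $\pm1$, with a common sign, then $U=Z=e^{\pm\ii\psi}$ and $B=\pm1$. So $r_0=0$ and $r_{\dim\cK}=\dim\cK$. There are two cases.

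\emph{Case 1: $r_l\ge k$ for some $l\le\min(9k,\dim\cK)$.} Take the least such $l$, so that $r_{l-1}<k\le r_l$. Starting from the input $(S^-,\dots,S^-)$, change the entries to $S$ one at a time. At some step, say when $S_j$ is changed, the output passes from $\Pi'$ to $\Pi''$ with $\rank\Pi'<k\le\rank\Pi''$. Both have cost $\lesssim\delta$ by Lemma~\ref{l:round}.

This step changes $U$ only on window $j$. Therefore the projection
\[
F=E_j+E_{j+1}=I_{j-1}Q_j+I_j+I_{j+1}Q_{j+1}
\]
is the same before and after it. So are $E_{j'}$ and $E_{j'}BE_{j'}$ for $j'\notin\{j,j+1\}$. Thus $\Pi'$ and $\Pi''$ commute with $F$ and agree on $\ker F$.

Let $G$ be the convex combination of $\Pi'$ and $\Pi''$ that has trace $k$. Then $\gamma(G)\lesssim\delta$, and $k'=\tr GF$ is an integer. Replace $GF$ by the projection on $k'$ leading eigenvectors of the compression of $A$ to $\ran F$. By Ky Fan's principle, this does not increase the cost. The result is a projection of rank $k$. It is $L$-local because $\ran F$ is supported in three consecutive windows.

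\emph{Case 2: there is no such $l$.} Then $9k<\dim\cK$. Take $l=9k$, and write $r=r_l<k$. We add $k-r$ vectors to $\Pi_l$.

Let $R$ be the projection on $\ran P\cap\ker\Pi_l$. Its rank is at least $8k$, and $R=(P-\Pi_l)R\equiv0$ by Lemma~\ref{l:round}. One of the functions $f=|\sin\pi x|$ and $f=|\cos\pi x|$ satisfies $\tr f^2R\ge4k$. The zeros of this $f$ divide the circle into $q$ half-open cells of unit length, with indicators $I_j'$. Put $f_j=fI_j'$ and $G=\sum_jf_jRf_j$. Then $0\le G\le1$ and $\tr G\ge4k$. Averaging over random signs and using Lemma~\ref{l:mult}, we get
\[
\tr|H|G=E\|Wf_\epsilon R\|_\cS^2\lesssim\delta .
\]
Let $H'=\sum_jI_j'|H|I_j'\ge0$. As $G$ is block diagonal with respect to the cells, $\tr H'G=\tr|H|G$. By Ky Fan's principle, the $4k$ smallest eigenvalues of $H'$ have sum $\lesssim\delta$. Choose corresponding eigenvectors, each in one cell, and let $\mathcal V_j$ be the span of those in cell $j$.

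Each of the $r$ basis vectors of $\Pi_l$ lies in two consecutive windows, and so meets at most three cells. The spaces $\mathcal V_j\cap\ker\Pi_l$ therefore have total dimension at least $4k-3r\ge k$. Choose $k-r$ orthonormal vectors $v$ from these spaces and add them to the basis of $\Pi_l$. The new projection is $L$-local and has rank $k$. Its cost exceeds $\gamma(\Pi_l)$ by
\[
-\sum_v\langle Hv,v\rangle\le\sum_v\langle H'v,v\rangle\lesssim\delta .
\]

In both cases, all the choices can be made real when $A$ is real.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:local}]
Let $P$ be the projection on $k$ leading eigenvectors of $C^{(n)}$. For $1\le t\le n$, let $\cK_t$ be the span of their $t$th coordinates. Take $N=n+2L$, and put $\cK_t=\{0\}$ at the remaining points of $\bZ_N$. Let $A$ be the compression of $C^{(n)}$ to $\cK$. Compression does not increase the norms of the blocks, and $d(s,t)\le|s-t|$. Also $a_1+\dots+a_k\ge\tr C^{(n)}P$. An arc of $L$ points meets $\{1,\dots,n\}$ in an interval. The theorem now follows from Proposition~\ref{p:key}, since the error of a projection $\Pi$ is $\tr C^{(n)}-\tr C^{(n)}\Pi$.
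\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Put $\sigma^2=T^{-1}\sum_{t=1}^TE\|X_t\|^2$ and $\sigma_*^2=\max_tE\|X_t\|^2$.

(a) The sequence $u_n=D_n(pn)$ is subadditive along multiples of $T$, and $u_{n'}\le u_n+(n'-n)\sigma_*^2$ for $n'\ge n$. Hence $u_n/n$ converges.

Given a scheme, truncate its reconstruction to lags $|l|\le r$. This changes each $\widetilde X_t$ by at most $\varepsilon_r$ in mean square norm, where $\varepsilon_r\to0$ and does not depend on $t$. The truncated vector $(\widetilde X_1,\dots,\widetilde X_n)$ lies in a deterministic subspace of dimension at most $p(n+2r)$. Its total error is thus at least $u_{n+2r}-2r\sigma_*^2$. Letting $n\to\infty$ gives $\cE^{1/2}+\varepsilon_r\ge\cD(p)^{1/2}$. Now let $r\to\infty$.

(b) Define a self-adjoint operator $A$ on $\cH^{\bZ_N}$ as follows. If the residues have representatives $s,t$ with $|s-t|<L$, put $A_{s,t}=C_{s,t}$. Otherwise put $A_{s,t}=0$. This is well defined because $T$ divides $N$ and $N\ge2L$.

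\emph{From projections to filters.} Let $\Pi$ be an $L$-local projection of rank $pN$. Lift each basis vector to an interval of $L$ integers that starts in $\{1,\dots,N\}$. Label the lifts $\phi_{t,m}$, $1\le t\le N$, $1\le m\le p$, in any order. Define $\phi_{t+jN,m}$ by translation through $jN$. Since $N\ge2L$, an interval of $L$ integers meets at most one such translate of another. So the $\phi_{t,m}$ are orthonormal. They form an $N$-periodic filter of length $L$ with lags $|l|<N+L$. Regrouping finite sums by periodicity gives
\[
\sum_{t=1}^NE\langle X_t,\widetilde X_t\rangle=\sum_{t=1}^NE\|\widetilde X_t\|^2=\sum_{t=1}^N\sum_{m=1}^pE|Y_{t,m}|^2=\tr A\Pi .
\]
Thus
\begin{equation}\label{e:err}
\cE=\sigma^2-N^{-1}\tr A\Pi .
\end{equation}

\emph{A comparison operator.} Choose a multiple $n$ of $N$ with $u_n/n\le\cD(p)+\eta_L$. This is possible by (a) if $\eta_L>0$. If $\eta_L=0$, the curves are uncorrelated and every such $n$ works. Let $P$ be the projection on $pn$ leading eigenvectors of $C^{(n)}$.

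Let $g(j)=(2/(L+1))^{1/2}\sin(\pi j/(L+1))$ for $1\le j\le L$, and $g(j)=0$ otherwise. Put $\rho(h)=\sum_jg(j)g(j+h)$. Then $\rho\ge0$, $\rho(0)=1$ and $\rho(1)=\cos(\pi/(L+1))$. Moreover,
\[
1-\rho(h)=\tfrac12\|g-g(\cdot+h)\|_{\ell^2}^2\le h^2(1-\rho(1)).
\]
Hence $0\le1-\rho(h)\le5w_L(h)$.

For $j\in\bZ$, let $\Omega_j:\cH^n\to\cH^{\bZ_N}$ multiply the $t$th coordinate by $g(t-j)$ and place it at $t\bmod N$. Then $\sum_j\Omega_j^*\Omega_j=1$ and $\sum_j\Omega_j\Omega_j^*=n/N$. The operator $\sum_j\Omega_j^*A\Omega_j$ has blocks $\rho(s-t)C_{s,t}$. So
\[
G=\frac Nn\sum_j\Omega_jP\Omega_j^*
\]
has finite rank, $0\le G\le1$, and $\tr G=pN$. Since $\|P\|_\cL=1$ and $\|P\|_\cS^2=pn$,
\begin{equation}\label{e:G}
\frac1N\tr AG=\frac1n\sum_{s,t=1}^n\rho(s-t)\tr(C_{s,t}P_{t,s})\ge\frac1n\tr C^{(n)}P-5\eta_L\ge\sigma^2-\cD(p)-6\eta_L .
\end{equation}

\emph{Conclusion.} Let $\cK_t$ be the span of the $t$th coordinates of $\ran G$. Apply Proposition~\ref{p:key} to the compression of $A$ to $\cK$, with $k=pN$. Here $\delta\le N\eta_L$. By Ky Fan's principle, we obtain an $L$-local $\Pi$ with $\tr A\Pi\ge\tr AG-KN\eta_L$. Combine this with \eqref{e:err} and \eqref{e:G}.
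\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:spec}]
Let $n=JT$, and compare $C^{(n)}$ with the block circulant operator whose blocks are $\sum_r\mathbf C_{h+rJ}$. Their difference has Hilbert--Schmidt norm at most
\[
\sum_h\min(|h|,J)^{1/2}\|\mathbf C_h\|_\cS=o(J^{1/2}).
\]
So the sums of their $pn$ largest eigenvalues differ by $o(n)$. The eigenvalues of the circulant operator are $2\pi\lambda_{2\pi j/J,m}$. The sum of the $pn$ largest, divided by $n$, is
\[
\inf_{\mu>0}\Big[\frac{2\pi}{JT}\sum_{j=1}^J\sum_m(\lambda_{2\pi j/J,m}-\mu)_++2\pi\mu p\Big].
\]
The function $\sum_m(\lambda_{\theta,m}-\mu)_+$ is jointly continuous for $\mu>0$, and it vanishes for large $\mu$. So the Riemann sums converge uniformly in $\mu\ge\varepsilon$. Restricting to $\mu\ge\varepsilon$ changes the infimum by at most $2\pi\varepsilon p$. Therefore
\[
\sigma^2-\cD(p)=\inf_{\mu>0}\frac1T\int_{-\pi}^\pi\Big[\sum_m(\lambda_{\theta,m}-\mu)_++Tp\mu\Big]d\theta .
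\]
By dominated convergence the expression is continuous on $\mu\ge0$, and its infimum is attained there. Subtracting $\sigma^2-\cD_T(p)=T^{-1}\int\sum_{m\le Tp}\lambda_{\theta,m}\,d\theta$ gives the formula. The minimum is zero exactly when some $\mu$ satisfies $\lambda_{\theta,Tp+1}\le\mu\le\lambda_{\theta,Tp}$ for all $\theta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:est}]
Form $\widehat A$ from the $\widehat C_{s,t}$ as $A$ was formed from the $C_{s,t}$. Then $\|\widehat A-A\|_\cS=\sqrt N\varepsilon_L$. Choose finite dimensional $\cK_t$ so that $\cK$ contains $\ran\widehat A$ and $pN$ further dimensions. For the operator $G$ in \eqref{e:G}, $\tr\widehat AG$ is then at most the sum of the $pN$ largest eigenvalues of $\widehat A$ on $\cK$. Apply Proposition~\ref{p:key} to $\widehat A$, for which $\delta\le N(\eta_L^\cS+\sqrt p\,\varepsilon_L)$. Both $|\tr(\widehat A-A)\Pi|$ and $|\tr(\widehat A-A)G|$ are at most $N\sqrt p\,\varepsilon_L$. The claim follows from \eqref{e:err} and \eqref{e:G}.
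\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Projecting each $\widetilde X_t$ on the span of the $e_r$ can only reduce the error, so we work in that span. Terms $O(1)$ may depend on the scheme and on $p,h,L$, but not on $n$.

Set $\widetilde X_t=0$ for $t$ within $L$ of the ends of $\{1,\dots,n\}$. This changes the total error by $O(1)$. The reconstruction is now $R\mathbf X$, where the matrix $R$ has blocks $R_{s,t}=0$ for $|s-t|\ge L$. Since $C^{(n)}\ge1/2$ is invertible, $\rank R\le pn+O(1)$. Let $\Pi$ be the projection on $\ran R$. The total error is
\[
\tr C^{(n)}(1-\Pi)+\|(\Pi-R)(C^{(n)})^{1/2}\|_\cS^2\ge\tr C^{(n)}(1-\Pi)+\tfrac12\|\Pi-R\|_\cS^2 .
\]
Up to $O(1)$ in nuclear norm, $C^{(n)}=1+H$, where $H$ is circulant with eigenvalues $\frac12\cos h\theta_j$, $\theta_j=2\pi j/n$, each of multiplicity $2p$. Let $P$ be the spectral projection of $H$ for $(0,\infty)$, and let $W=|H|^{1/2}$. We have $\tr H=0$ for $n>h$, $\tr H_+=pn/\pi+o(n)$ and $W^2\le1/2$. The identity \eqref{e:cost} holds for this $H$ too. So the total error is at least
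\[
n\cD(p)+\|W(\Pi-P)\|_\cS^2+\|W(\Pi-R)\|_\cS^2-o(n)\ge n\cD(p)+\tfrac12\|W(R-P)\|_\cS^2-o(n).
\]
Keep only the diagonal entries of $W(R-P)$ in the Fourier basis. For each $r\le2p$, the diagonal entries of $R$ are the values at the $\theta_j$ of a trigonometric polynomial of degree less than $L$. On this finite dimensional space of polynomials, the minima of the Riemann sums converge to the minimum of the integral. Hence $\cE\ge\cD(p)+p\kappa/(4\pi)$, where
\[
\kappa=\min_{\deg f<L}\int_{-\pi}^\pi|\cos h\theta|\,\big|f(\theta)-\mathbf 1\{\cos h\theta>0\}\big|^2d\theta .
\]
By convexity, we may average $f$ over translations by multiples of $2\pi/h$. It then becomes a trigonometric polynomial in $h\theta$ of degree less than $M=\lceil L/h\rceil$. After a change of variable,
\[
\kappa=\min_{\deg f<M}\int_{-\pi}^\pi|\sin\theta|\,\big|f(\theta)-\mathbf 1_{(0,\pi)}(\theta)\big|^2d\theta .
\]
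The function
\[
\tau(\theta)=\sum_{j=M}^{2M-1}\sin(2j+1)\theta=\frac{\sin3M\theta\,\sin M\theta}{\sin\theta}
\]
is orthogonal to every such $f$, and $\int_0^\pi\tau=\sum_{j=M}^{2M-1}2/(2j+1)\ge1/2$. Also $|\tau|\le\min(3M^2|\sin\theta|,1/|\sin\theta|)$, so $\int\tau^2/|\sin\theta|\,d\theta\lesssim M^2$. The Cauchy--Schwarz inequality gives $1/4\lesssim\kappa M^2$. Finally, $M^{-2}\ge w_L(h)/4$.
\end{proof}

\end{document}
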